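# A FINITE MARKOV CHAIN FOR THE LARGEST EIGENVALUE OF A NONNEGATIVE TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that the largest eigenvalue problem for a nonnegative tensor is exactly a linear problem for a finite-state walk. To every tensor of order $m$ we attach a matrix whose entries are $0$, $1$, and entries of the tensor, and we determine its spectrum. For a nonnegative tensor, the $(m-1)$th power of its spectral radius is the largest eigenvalue. The matrix has exponential size, which is unavoidable for $m\ge3$. For a weakly irreducible nonnegative tensor, the associated Markov chain has a single recurrent class if and only if the largest eigenvalue is geometrically simple. For an irreducible transition tensor, we identify the distribution proposed by Ng, Qi, and Zhou as the marginal of the unique positive quasi-stationary law of an explicit process. If the entries are positive, with bounded ratio and fixed order, this marginal is approached from the uniform start in polynomially many steps. We also interpret the Perron vector of a connected uniform hypergraph by counting walks.

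**Key words.** nonnegative tensor, spectral radius, higher-order Markov chains, quasi-stationary distribution, hypergraph

**AMS subject classifications.** 15A18, 15A69, 60J10, 05C65

## 1. Introduction

Let $n,m\ge2$, $d=m-1$, and $[n]=\{1,\dots,n\}$. We write a tensor of order $m$ and dimension $n$ as $\mathcal A=(A_{i\alpha})$, where $i\in[n]$ and $\alpha$ is a word of length $d$ over $[n]$. Such a word is called a *block*. For any word $w$, let $|w|$ be its length, let $e(w)\in\mathbb Z^n$ count its letters, and let $x^w=\prod_r x_{w_r}$. The unit vectors are $e_1,\dots,e_n$.

**Definition 1.1** (see [16, 20]). A pair $(\lambda,x)\in\mathbb C\times(\mathbb C^n\setminus\{0\})$ is an *eigenpair* of $\mathcal A$ if
$$\sum_\alpha A_{i\alpha}x^\alpha=\lambda x_i^d,\qquad i\in[n].\tag{1.1}$$

The eigenvalues are the roots of the resultant $\chi_{\mathcal A}(\lambda)$ of (1.1), which is monic of degree $nd^{n-1}$. Their largest modulus is $\rho(\mathcal A)$.

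**Definition 1.2** (see [6, 11]). $\mathcal A$ is *irreducible* if every nonempty proper $I\subset[n]$ admits an entry $A_{i\alpha}\ne0$ with $i\in I$ and no letter of $\alpha$ in $I$. The *digraph* of $\mathcal A$ has an arc $i\to j$ when $j$ occurs in some $\alpha$ with $A_{i\alpha}\neq0$. If this digraph is strongly connected, then $\mathcal A$ is *weakly irreducible*.

Irreducible tensors are weakly irreducible.

**Theorem 1.3** (see [6, 10, 11]). *If $\mathcal A$ is nonnegative and weakly irreducible, then $\lambda_0=\rho(\mathcal A)$ is a positive eigenvalue. It has a unique positive eigenvector $\bar x$ with $\sum_i\bar x_i=1$.*

We call $\lambda_0$ *geometrically simple* if all its complex eigenvectors are multiples of $\bar x$. We call it *strictly dominant* if, in addition, no other eigenvalue has modulus $\lambda_0$.

Ng, Qi, and Zhou [19] gave an iteration for computing $(\lambda_0,\bar x)$. They applied it to the transition tensor of a higher-order Markov chain and proposed $\bar x$ as a probability distribution for the chain. They observed that $\lambda_0$ need not be $1$, and they gave no process having this distribution. They also conjectured that real geometric simplicity of $\lambda_0$ forces convergence of the iteration.

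For a matrix, the Perron root counts walks and the Perron vector is a limiting distribution. We prove the corresponding statements for tensors. The idea is to let each index keep its own memory of length at most $d-1$.

Later work on higher-order chains turned to a different equation, with $x_i$ in place of $x_i^d$ in (1.1) [15]. That equation is realized by the spacey random walk [4]. For (1.1) itself, Friedland and Gaubert [10] expressed $\log\lambda_0$ as the value of a control problem, and Xu et al. [22] interpreted a related centrality through expansion trees. Both descriptions are nonlinear.

Our linear description draws on several earlier ideas.

- Macaulay's matrices [17] turn tensor eigenvectors into monomial eigenvectors of a larger matrix, so the existence of some linearization is implicit in elimination theory. A chip-firing version was used for starlike hypergraphs in [2].
- Traces of tensors were related to closed walks and Euler tours in [8, 18, 21].
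- Our chain is a walk with local memory in the sense of [5, 14], and Lemma 3.1 adapts the abelian and last-exit arguments for rotor walks [13]. The irreducibility result of [14] assumes positive local transition probabilities, whereas our local chains are periodic when $m\ge3$.

To our knowledge, the determinant identity, the ergodic criterion, the polynomial convergence bound, and the resulting interpretations of $\bar x$ are new.

Section 2 constructs the matrix and finds its spectrum. Section 3 contains the convergence results. Section 4 treats transition tensors and hypergraphs. In section 5 we return to the conjecture of [19].

## 2. An exact linearization

Let $B$ be the set of words of length at most $d-1$, including the empty word, and put $N=|B|=1+n+\dots+n^{d-1}$. A *state* is an element
$$s=(i;b_1,\dots,b_n)\in\Omega=[n]\times B^n.$$
We think of a walker at site $i$, and of $b_j$ as a *register* listing the next exits from site $j$. We write $(i;\emptyset)$ when all registers are empty. There are two kinds of move.

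1. If $b_i$ is nonempty, the walker deletes its first letter and goes to the site named by that letter. This move has weight $1$.
2. If $b_i$ is empty, the walker *draws* a block $\alpha$, sets $b_i=\alpha_2\cdots\alpha_d$, and goes to $\alpha_1$. This move has weight $A_{i\alpha}$.

Let $M(s,s')$ be the weight of the move from $s$ to $s'$, or $0$ if there is no such move. For $m=2$ we have $M=\mathcal A$. Define
$$c(s)=e_i+\sum_j\bigl(e(b_j)-|b_j|e_j\bigr),\qquad \ell(s)=\sum_j|b_j|,\qquad v_{i\alpha}=e(\alpha)-de_i .$$
The two kinds of move change $(c,\ell)$ by
$$(0,-1)\quad\text{and}\quad(v_{i\alpha},\,d-1),\tag{2.1}$$
respectively.

**Lemma 2.1.** *Let $(\lambda,x)$ be an eigenpair with all $x_j\ne0$, and let $\mu^d=\lambda\ne0$. Then $Mh=\mu h$, where*
$$h(s)=x^{c(s)}\mu^{-\ell(s)}=x_i\prod_j\frac{x^{b_j}}{(\mu x_j)^{|b_j|}} .\tag{2.2}$$

*Proof.* By (2.1), $(Mh)(s)/h(s)=\mu$ if $b_i$ is nonempty. Otherwise the ratio is $\mu^{1-d}\sum_\alpha A_{i\alpha}x^\alpha/x_i^d=\mu$. ∎

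We next determine the whole spectrum. Let $\mathcal A[S]$ be the principal subtensor on $S\subseteq[n]$. Put $D_{\mathcal A}(z)=\prod(1-\lambda z)$ and $\operatorname{Tr}_k(\mathcal A)=\sum\lambda^k$, where $\lambda$ runs over the roots of $\chi_{\mathcal A}$ with multiplicity.

A *closed walk* of length $t$ is a sequence in $[n]^t$, read cyclically but with a marked start. For a multiset $E$ of arcs, let $\mathbf W(E)$ be the set of closed walks with arc multiset $E$.

If a word $\xi$ is a concatenation of blocks $\alpha$, let $a_j(\xi)$ be the product of the corresponding entries $A_{j\alpha}$, with $a_j(\emptyset)=1$. For other words put $a_j(\xi)=0$. Let $\bar a_j(E)$ be the mean of $a_j$ over all orderings of the heads of the arcs of $E$ that leave $j$.

**Lemma 2.2** (see [18] and [21, Theorem 1.1 and (4.9)]). *For every complex tensor and every $k\geq1$,*
$$\operatorname{Tr}_k(\mathcal A)=d^{n-1}\sum_{|E|=kd}|\mathbf W(E)|\prod_j\bar a_j(E).$$

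**Theorem 2.3.** *For every complex tensor, with the convention $0^0=1$,*
$$\det(I-zM)=\prod_{\emptyset\ne S\subseteq[n]}D_{\mathcal A[S]}(z^d)^{(N-d)^{n-|S|}}.\tag{2.3}$$
*If $\mathcal A$ is nonnegative, then $\rho(M)^d=\rho(\mathcal A)$.*

*Proof.* A closed path of length $t\ge1$ in $\Omega$ projects to a closed walk $W$. Fix $W$. Let $V$ be its set of sites, and let $\xi_j$ list its successive exits from $j$. The total weight of the closed paths over $W$ factors over the registers.

A register $j\notin V$ is constant and arbitrary, so it contributes $N$.

Now let $j\in V$. Each exit lowers $|b_j|$ by one modulo $d$, so we need $d\mid|\xi_j|$. If the initial register has length $r<d$, it must consist of the first $r$ letters of $\xi_j$. Since the register returns to its initial value, the blocks drawn at $j$ spell $R^r\xi_j$, where $R$ moves the first letter to the end. Hence $j$ contributes $d\,\phi_j(\xi_j)$, where
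$$\phi_j(\xi)=\frac1d\sum_{r=0}^{d-1}a_j(R^r\xi).$$
The function $\phi_j$ is invariant under rotation, and its mean over all orderings is $\bar a_j$.

Fix $E$ with $\mathbf W(E)\neq\emptyset$, and label its parallel arcs. Every $W\in\mathbf W(E)$ gives the same number of labeled Euler tours. By the bijection of [1], the tours starting at $i$ correspond to the choices of a linear order on the outgoing arcs at each site such that the last arcs at the sites $j\ne i$ form a spanning tree directed toward $i$.

Let $\tau_i$ be the number of these trees. The number of tours inducing prescribed *cyclic* orders is then $\sum_i\operatorname{outdeg}(i)\tau_i$, whatever those orders are. So the cyclic orders of a uniformly random tour are independent and uniform, and the mean of $\prod_j\phi_j(\xi_j)$ over $\mathbf W(E)$ is $\prod_j\bar a_j(E)$. Therefore
$$\operatorname{tr}M^t=\sum_{|E|=t}N^{n-|V|}d^{|V|}\,|\mathbf W(E)|\prod_j\bar a_j(E),$$
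where $V$ is the set of sites of $E$. This vanishes unless $d\mid t$.

The binomial theorem gives $N^{n-|V|}d^{|V|}=\sum_{S\supseteq V}(N-d)^{n-|S|}d^{|S|}$. Applying Lemma 2.2 to each $\mathcal A[S]$, we obtain
$$\operatorname{tr}M^{kd}=d\sum_{S\ne\emptyset}(N-d)^{n-|S|}\operatorname{Tr}_k(\mathcal A[S]).$$
Substitution into $\log\det(I-zM)=-\sum_t z^t\operatorname{tr}M^t/t$ proves (2.3).

If $\mathcal A\ge0$, Lemma 2.2 gives $0\le\operatorname{Tr}_k(\mathcal A[S])\le\operatorname{Tr}_k(\mathcal A)$. Since $\rho=\limsup_k|\operatorname{Tr}_k|^{1/k}$, we have $\rho(\mathcal A[S])\le\rho(\mathcal A)$. The last assertion now follows from (2.3). ∎

No linearization of this kind can be small.

**Proposition 2.4.** *Let $G(\mathcal A)$ be a square matrix whose entries are polynomials in those of $\mathcal A$. If $\rho(\mathcal A)$ is an eigenvalue of $G(\mathcal A)$ for every positive $\mathcal A$, then $G$ has at least $nd^{n-1}$ rows.*

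*Proof.* The generic resultant is irreducible [12, Chapter 13], and $\chi_{\mathcal A}(\lambda)$ is its composition with a surjective linear map. Being monic in $\lambda$, it is irreducible over the field $\mathbb C(\mathcal A)$. The resultant in $\lambda$ of $\chi_{\mathcal A}$ and $\det(\lambda I-G)$ vanishes at all positive tensors, and hence identically. Thus $\chi_{\mathcal A}$ divides $\det(\lambda I-G)$. ∎

## 3. Convergence results

In this section $\mathcal A$ is nonnegative and weakly irreducible, $\mu=\lambda_0^{1/d}$, and $h>0$ is given by (2.2) with $x=\bar x$. By Lemma 2.1,
$$Q(s,s')=\frac{M(s,s')h(s')}{\mu h(s)}$$
is a stochastic matrix, and for every vector $\nu$ on $\Omega$,
$$(M^t\nu)(s)=\mu^th(s)\,\bigl(Q^t(\nu/h)\bigr)(s).\tag{3.1}$$
Under $Q$, a draw at site $i$ yields $\alpha$ with probability
$$q_i(\alpha)=\frac{A_{i\alpha}\bar x^\alpha}{\lambda_0\bar x_i^d}.$$

It is convenient to make all draws in advance. The *tape* at $j$ is the initial register $b_j$, followed by an infinite sequence of blocks with $q_j(\alpha)>0$. In a *run*, the walker repeatedly reads the next letter on the tape at its current site and moves there. If the blocks are independent with laws $q_j$, the run is the Markov chain $Q$.

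Split each tape as $\eta_j\xi_j$, where the *prefix* $\eta_j$ consists of $b_j$ and finitely many whole blocks. The *signature* of this splitting is
$$(c_*,\ell_*)=(c(s),\ell(s))+\sum_j\ \sum_{\alpha\text{ a block of }\eta_j}(v_{j\alpha},d),$$
where $s$ is the initial state. Let $u_j(t)$ be the number of letters read on tape $j$ by time $t$, minus $|\eta_j|$. Then $\sum_ju_j(t)=t-\ell_*$.

**Lemma 3.1.** *Consider two runs with the same tails $\xi_j$ and with signatures $(c_*,\ell_*)$ and $(c_*,\ell_*')$. Let $u$ and $u'$ be their counts. If $0\le u(t)\le u'(t')$, then the state of the second run at time $t'$ equals the state of the first at time $t'+\ell_*-\ell_*'$.*

*Proof.* Regard the $r$th letter of $\xi_j$ as an arc $j\to\xi_j(r)$. For $u\ge0$ put
$$\sigma(u)=c_*+\sum_j\sum_{r\le u_j}\bigl(e_{\xi_j(r)}-e_j\bigr).$$
The moves of a run telescope. Hence, whenever either run has count $u\ge0$, the vector $\sigma(u)$ is the unit vector of its current site.

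Let $u^*=u'(t')$, and let $k$ be the site of the second run at time $t'$. Let $t_1\ge t$ be the last time with $u(t_1)\le u^*$, and let $j$ be the site of the first run at that time. Then $u_j(t_1)=u_j^*$.

Let $F$ be the multiset of arcs counted by $u^*$ but not by $u(t_1)$. The sum of $e_{\rm head}-e_{\rm tail}$ over $F$ is $e_k-e_j$. No arc of $F$ starts at $j$, so the $j$th coordinate of this sum is nonnegative. Thus $k=j$, and $F$ has equal indegree and outdegree at every site.

Suppose that $F\ne\emptyset$, and let $S$ be the set of sites at which its arcs start. Then every arc of $F$ ends in $S$, and $k\notin S$. Consider the last move that the second run makes from a site of $S$ before time $t'$. It ends outside $S$. It also uses the last letter read on its tape, so it belongs to $F$. This is a contradiction.

Hence $u(t_1)=u^*$. Nonnegative counts determine the registers, so the two states agree. Summing the coordinates gives $t_1-\ell_*=t'-\ell_*'$. ∎

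Let $Z_0=\{c\in\mathbb Z^n:\sum_ic_i=0\}$. Let $L\subseteq Z_0$ be generated by the vectors $v_{i\alpha}$ with $A_{i\alpha}>0$, and let $\Lambda\subseteq Z_0\times d\mathbb Z$ be generated by the corresponding pairs $(v_{i\alpha},d)$. The next lemma is a form of the known group structure on eigenvectors [9].

**Lemma 3.2.** *The index $g=[Z_0:L]$ is finite and equals the number of eigenvectors of $\lambda_0$, up to scaling. Moreover, $\lambda_0$ is strictly dominant if and only if $\Lambda=Z_0\times d\mathbb Z$.*

*Proof.* Let $(\zeta\lambda_0,y)$ be an eigenpair with $|\zeta|=1$. Scale $z_j=y_j/\bar x_j$ so that $\max_j|z_j|=1$. Then $\sum_\alpha q_i(\alpha)z^\alpha=\zeta z_i^d$. At an index with $|z_i|=1$, this forces
$$z^\alpha=\zeta z_i^d\quad\text{whenever }A_{i\alpha}>0.\tag{3.2}$$
By strong connectivity, all $|z_j|=1$ and (3.2) holds for all $i$. Conversely, every unimodular solution of (3.2) gives an eigenpair.

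Up to scaling, these eigenpairs therefore correspond to the characters $(c,dk)\mapsto z^c\zeta^{-k}$ of $(Z_0\times d\mathbb Z)/\Lambda$. Those with $\zeta=1$ correspond to the characters of $Z_0/L$.

Finally, suppose that a real vector is orthogonal to $L$. The set of indices at which it is largest is closed under arcs, so the vector is constant. Hence $L$ has finite index. ∎

We can now describe the long-run behavior. Let $\lambda_*$ be the largest modulus below $\lambda_0$ among the eigenvalues of the tensors $\mathcal A[S]$, with $\lambda_*=0$ if there is none.

**Theorem 3.3.** *Let $\mathcal A$ be nonnegative and weakly irreducible.*

(1) *The chain $Q$ has exactly $g$ recurrent classes. In particular, it has only one if and only if $\lambda_0$ is geometrically simple.*

(2) *Suppose that $\lambda_0$ is strictly dominant, and let $(\lambda_*/\lambda_0)^{1/d}<\theta<1$. For every vector $\nu$ there are constants $\kappa_r$, indexed modulo $d$, such that*
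$$(M^t\nu)(s)=\mu^th(s)\bigl(\kappa_{\ell(s)-t}+O(\theta^t)\bigr).\tag{3.3}$$
*These constants are positive if $\nu>0$. Conversely, if (3.3) holds for all $\nu$ with some $\theta<1$, then $\lambda_0$ is strictly dominant.*

*Proof.* By (2.1), the class of $c(s)$ modulo $L$ is conserved. Choose tails $\xi_j$ in which every block with $q_j(\alpha)>0$ occurs infinitely often. In any run with these tails, the set of sites visited infinitely often is closed under arcs, and so it is $[n]$. Thus all counts tend to infinity.

(1) From any state, we can run until the walker is at $i$ and then place it at $j$ without changing the registers. This adds $e_j-e_i$ to the class. Hence all $g$ classes of integer vectors with sum $1$ occur, and each contains a recurrent class of $Q$.

Suppose that $c(s)-c(s')=\sum k_{j\alpha}v_{j\alpha}\in L$. Put $|k_{j\alpha}|$ copies of $\alpha$ in the prefix at $j$, in the run from $s'$ if $k_{j\alpha}>0$ and in the run from $s$ otherwise. The two runs then have the same $c_*$. By Lemma 3.1, some state is reachable from both $s$ and $s'$. So each class modulo $L$ contains only one recurrent class.

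(2) Let $\Omega_r=\{s:\ell(s)\equiv r \pmod d\}$. A move takes $\Omega_r$ to $\Omega_{r-1}$. For $s,s'\in\Omega_r$, Lemma 3.2 gives
$$(c(s)-c(s'),\ \ell(s)-\ell(s'))\in\Lambda .$$
The construction in (1) now yields equal signatures, so $s$ and $s'$ can reach a common state in the same number of steps. By continuing from that state, we may take this number to be a multiple of $d$ that is the same for all pairs.

A power of $Q^d$ is therefore a strict contraction in total variation on $\Omega_r$. So the rows of $Q^{dk}$ indexed by $\Omega_r$ converge to a single law $\pi_r$. In particular, $1$ is the only eigenvalue of $Q^d$ on the unit circle, and it is semisimple. By Theorem 2.3, all other eigenvalues of $Q^d$ have modulus at most $\lambda_*/\lambda_0$. Now (3.1) gives (3.3), with
$$\kappa_r=\sum_s\pi_r(s)\nu(s)/h(s).\tag{3.4}$$

For the converse, let $(\lambda,y)$ be an eigenpair with $|\lambda|=\lambda_0$. By the proof of Lemma 3.2, $y$ has no zero entry. Apply (3.3), at the states $(i;\emptyset)$, to the eigenvector of $M$ that Lemma 2.1 builds from $y$. It follows that $y_i/\bar x_i$ does not depend on $i$. ∎

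Although $\Omega$ is exponentially large for $m\ge3$, convergence for positive tensors of fixed order and bounded entry ratio takes only polynomially many steps.

**Theorem 3.4.** *Let $\mathcal A$ be positive, with the ratio of any two entries at most $\beta$. There is a constant $C=C(m,\beta)$ such that, whenever $\ell(s)\equiv\ell(s')\pmod d$,*
$$\|Q^t(s,\cdot)-Q^t(s',\cdot)\|_{\rm TV}\le2^{-\lfloor t/(Cn^3)\rfloor}.$$

*Proof.* All constants depend only on $m$ and $\beta$. Equation (1.1) gives $(\bar x_i/\bar x_j)^d\le\beta$. Hence, with $\delta=\beta^{-2}$,
$$\delta n^{-d}\le q_i(\alpha)\le\delta^{-1}n^{-d}.$$
It suffices to couple the two runs so that they agree at a fixed time $O(n^3)$ with probability at least $1/2$. The coupling can then be repeated, since the congruence persists.

*Matching the signatures.* Assume that $\ell(s)\le\ell(s')$. Give the first run one extra block, with law $q_j$, on each of $(\ell(s')-\ell(s))/d\le n$ tapes. The signatures now differ by $(\Delta,0)$, where $\Delta\in Z_0$ and $\|\Delta\|_1\le6dn$.

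Append $r$ further blocks to every prefix in both runs. Sample each block uniformly with probability $\delta$, and from the residual law otherwise. Use the same choices and the same residual blocks in both runs. The uniform blocks contain $f$ letters in total, where $f/d\sim\operatorname{Bin}(nr,\delta)$. Given $f$, their letter count $X$ is multinomial.

Fix $i\ne j$, and condition on $k=X_i+X_j$ and on the other coordinates. The total variation distance between $X$ and $X+e_i-e_j$ is then the largest atom of $\operatorname{Bin}(k,1/2)$, which is at most $(k+1)^{-1/2}$. We use the inequality $\mathbb E(1+\operatorname{Bin}(a,p))^{-1}\le((a+1)p)^{-1}$ twice to get
$$\mathbb E(k+1)^{-1/2}\le\Bigl(\mathbb E\frac{n}{2(f+1)}\Bigr)^{1/2}\le(2\delta r)^{-1/2}.$$

The vector $\Delta$ is a sum of at most $3dn$ vectors of the form $e_i-e_j$. Take $r=C_1n^2$ with $C_1$ a large integer. We can then couple the two letter counts so that they cancel $\Delta$ with probability at least $3/4$. Arrange the letters uniformly given their counts, and append common independent tails. Each run has independent blocks with the correct laws, and the signatures agree with probability at least $3/4$.

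*Reading the tapes.* Consider one run. The registers hold $O(n)$ letters. So the number of letters read on tape $j$ by time $t$ differs by $O(n)$ from the number of occurrences of $j$ in the first $\lfloor t/d\rfloor$ blocks drawn.

Given the past, the number of occurrences of $j$ in the next block has mean in $[\delta d/n,\ d/(\delta n)]$ and variance $O(1/n)$. Apply Chebyshev's inequality to the associated martingale, and take a union bound over $j$. For each $t\ge C_2n^2$, with probability at least $7/8$, the number of letters read on every tape lies in
$$[\,\delta t/(2n),\ 2t/(\delta n)\,].$$

Every prefix has length at most $d(r+2)$. Choose $t,t'\ge C_2n^2$, both $O(n^3)$, such that
$$\frac{\delta t}{2n}\ge d(r+2),\qquad\frac{\delta t'}{2n}\ge d(r+2)+\frac{2t}{\delta n}.$$
With probability at least $1/2$, the signatures agree and $0\le u(t)\le u'(t')$. By Lemma 3.1, the runs then agree at time $t'$. ∎

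## 4. Higher-order Markov chains

Let $\mathcal P=(p_{i\alpha})$ be a *transition tensor*, that is, $p_{i\alpha}\ge0$ and $\sum_ip_{i\alpha}=1$ for every block $\alpha$. In the ordinary higher-order chain, $\alpha$ lists the last $d$ values. The vector $\bar x$ is in general not the stationary marginal of that chain. For example, if $p_{i\alpha}=w_i>0$ for all $\alpha$, the marginal is $w$, whereas $\bar x_i$ is proportional to $w_i^{1/d}$.

We instead let $\alpha$ list the values that preceded the last $d$ *occurrences of $i$*.

**Process 4.1.**

*Step 0.* Choose an initial state $(k;b_1,\dots,b_n)\in\Omega$.

*Step 1.* Choose $i\in[n]$ uniformly, and insert the current value $k$ at the front of $b_i$.

*Step 2.* If $b_i$ is now a block $\alpha$, stop with probability $1-p_{i\alpha}$, and otherwise empty $b_i$.

*Step 3.* Make $i$ the current value, and return to Step 1.

For $m=2$, this process conditioned on survival is exactly the Markov chain with transition matrix $\mathcal P$. A law on $\Omega$ is *quasi-stationary* if one round of the process, conditioned on survival, preserves it.

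**Theorem 4.2.** *Let $\mathcal P$ be an irreducible transition tensor, and let $\mu=\lambda_0^{1/d}$.*

(1) *The eigenvalue $\lambda_0$ is geometrically simple, and Process 4.1 has exactly one quasi-stationary law with full support. Under this law, the probability of surviving a round is $\mu/n$. The register lengths are independent, with $\operatorname{Prob}(|b_j|=r)$ proportional to $(\mu\bar x_j)^{-r}$ for $0\le r<d$. Given the lengths, the current value and all stored values are independent with common law $\bar x$.*

(2) *Suppose that no other eigenvalue has modulus $\lambda_0$, which holds if some $p_{ii\cdots i}>0$. Start from any law with full support, or, if $\mathcal P$ is positive, from any state with empty registers. Condition on survival for $t$ rounds and on any register lengths that are possible at that time. Then the joint law of the current and stored values approaches that of independent samples from $\bar x$, with error $O(\theta^t)$ for $\theta$ as in Theorem 3.3. In particular,*
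$$\operatorname{Prob}(\text{the value at time }t\text{ is }i\mid\text{survival})\longrightarrow\bar x_i .$$

(3) *Suppose that $\mathcal P$ is positive with entry ratios at most $\beta$, and that the initial law is uniform on $\Omega$. For $0<\varepsilon<1$, the conditional probabilities in* (2) *are within a factor $1+\varepsilon$ of their limits once*
$$t\ge C'(m,\beta)\,n^3\bigl(n\log n+\log(1/\varepsilon)\bigr).$$

*Proof.* (1) Let $z$ be a unimodular solution of (3.2) with $\zeta=1$ and $z_1=1$. Let $J$ be the set of $j$ for which $z_j^{d^k}=1$ for some $k\ge0$. Then $1\in J$. If $p_{i\alpha}>0$ and all letters of $\alpha$ lie in $J$, then $i\in J$ by (3.2). Irreducibility gives $J=[n]$. Thus some iterate of the map $w\mapsto w^d$ is trivial on the group $\Gamma$ generated by the $z_j$.

On the other hand, for each $j$ the block $\alpha=j1\cdots1$ has $p_{i\alpha}>0$ for some $i$, because these entries sum to $1$. Then $z_j=z_i^d$. So $w\mapsto w^d$ maps $\Gamma$ onto itself. Hence $\Gamma$ is trivial, and $\lambda_0$ is geometrically simple.

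A round of Process 4.1 reverses one move of section 2: it goes from $s'$ to $s$ with probability $M(s,s')/n$. An initial law $\nu$ therefore evolves to the subprobability vector $n^{-t}M^t\nu$.

A quasi-stationary law $\nu$ with full support is thus a positive eigenvector of $M$, and its eigenvalue must be $\rho(M)=\mu$. Then $\nu/h$ is fixed by $Q$, and it is constant by Theorem 3.3(1). Conversely, $h$, normalized to have sum $1$, is quasi-stationary. The description of this law is formula (2.2), together with $\sum_i\bar x_i=1$.

(2) If $p_{ii\cdots i}>0$, then (3.2) forces $\zeta=1$. For an initial law with full support, the claim follows from (3.3), because $\kappa_{\ell(s)-t}$ is positive and depends only on the lengths.

Now let $\mathcal P$ be positive and start from $(k;\emptyset)$. Only states with $\ell\equiv t\pmod d$ occur at time $t$, so we need only $\kappa_0>0$. By (3.4), it suffices that $(k;\emptyset)$ be reachable under $Q$ from every state.

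At a site $j$ with an empty register, the walker can draw the block $j\cdots jj'$. This takes it to any chosen site $j'$ and leaves the registers unchanged. It can therefore go repeatedly to nonempty registers until all are empty, and then go to $k$.

(3) Summing (1.1) over $i$ gives $\lambda_0\sum_i\bar x_i^d=1$, so $1\le\mu\le n$. Together with $(\bar x_i/\bar x_j)^d\le\beta$, this shows that $H=\max h/\min h$ satisfies $\log H=O(n\log n)$. By Theorem 3.4, the values of $Q^t(1/h)$ at two states with the same lengths have ratio at most
$$1+H\,2^{-\lfloor t/(Cn^3)\rfloor}.$$
The claim follows from (3.1). ∎

Part (1) has exactly the hypothesis of [19, Corollary 4.1]. It explains why $\lambda_0$ need not be $1$: this number measures a survival rate. Independence of the remembered values, which is a modeling assumption in [15], is here a conclusion.

### 4.1. An application

Let $\mathcal H$ be a connected $m$-uniform hypergraph on $[n]$. Let $A_{i\alpha}=1$ if $i$ and the letters of $\alpha$ form an edge, and let $A_{i\alpha}=0$ otherwise. This tensor is weakly irreducible and is $d!$ times the usual adjacency tensor, so $\lambda_0=d!\,\rho(\mathcal H)$. The vector $\bar x$ is the H-eigenvector centrality of [3].

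The moves of section 2 have a simple meaning here. At a vertex with no pending exits, the walker selects an incident edge and orders its other $d$ vertices. These are its next $d$ exits from that vertex. Let $W_i(t)$ be the number of such walks of length $t$, selections included, that start at $i$ with no exits pending anywhere.

**Corollary 4.3.** *Let $\mathcal H$ be a connected $m$-uniform hypergraph.*

(1) *$W_i(t)/(d!\,\rho(\mathcal H))^{t/d}$ stays between two positive constants as $t\to\infty$.*

(2) *The fraction of time that a uniformly chosen walk from $i$ spends at $j$ tends in probability to $\bar x_j^m/\sum_k\bar x_k^m$.*

(3) *If $\lambda_0$ is strictly dominant, then $W_i(t)/\sum_jW_j(t)\to\bar x_i$.*

*Proof.* We have $W_i(t)=(M^t\mathbf 1)(i;\emptyset)$ and $h(i;\emptyset)=\bar x_i$. So (1) follows from (3.1), and (3) follows from (3.3).

Under $Q$, a walk from $s_0$ to $s_t$ has probability $h(s_t)/(\mu^th(s_0))$. By (1), the uniform law has a density with respect to this law that is bounded independently of $t$. It therefore suffices to prove (2) under $Q$.

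Let $U$ be the irreducible stochastic matrix with rows $U_j=d^{-1}\sum_\alpha q_j(\alpha)e(\alpha)$. Almost surely, the first $r$ letters of tape $j$ have letter count $rU_j+o(r)$. If $r_j(t)$ letters of that tape have been read by time $t$, telescoping gives
$$\sum_jr_j(t)(U_j-e_j)=o(t).$$
Hence $r(t)/t$ tends to the stationary law of $U$. By symmetry of $\mathcal A$, the quantity $\bar x_j^mU_{jk}$ is symmetric in $j$ and $k$. So this stationary law is proportional to $(\bar x_j^m)$. ∎

There is a simple sufficient condition for (3). Join two vertices if some edge remains an edge when one is replaced by the other. By (3.2), $z$ takes equal values at joined vertices. If the resulting graph is connected, then $\lambda_0$ is strictly dominant. For $m=2$ this is the familiar condition that $\mathcal H$ is not bipartite.

## 5. Conclusions

We have shown that the largest eigenvalue of a nonnegative tensor is given by the growth rate of a finite-state walk. For an irreducible transition tensor, the Perron vector is the marginal of a quasi-stationary law. The matrix $M$ is not proposed as a faster algorithm. Rather, the iteration of [19],
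$$x_i\leftarrow\Bigl(\sum_\alpha A_{i\alpha}x^\alpha\Bigr)^{1/d}\quad\text{followed by normalization},$$
finds the Perron pair of this exponentially large matrix from $n$ unknowns whenever it converges.

Geometric simplicity, which is our ergodic criterion, also settles the conjecture of [19]. Call $\lambda_0$ *real geometrically simple* if its real eigenvectors are multiples of $\bar x$. Periodic examples of nonconvergence are known [7], and we claim no priority for the even case below.

**Theorem 5.1.** *Let $\mathcal A$ be nonnegative and irreducible, with $m\ge3$. The lower and upper bounds of [19] converge to $\lambda_0$ from every positive vector if $\lambda_0$ is geometrically simple, and in particular if $\mathcal A$ is a transition tensor. Real geometric simplicity suffices for every odd $m$, and does not suffice for any even $m$.*

*Proof.* If the digraph is strongly connected and aperiodic, the iterates converge to $\bar x$ up to scaling [11, Corollary 5.1], and so the bounds converge to $\lambda_0$.

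Suppose instead that the digraph is periodic. Then every block with $A_{i\alpha}>0$ lies within one cyclic class. Take $\omega\ne1$ with $\omega^d=1$, and let $z$ equal $\omega$ on one class and $1$ elsewhere. Then (3.2) holds with $\zeta=1$, so $\lambda_0$ is not geometrically simple. For odd $m$ we can take $\omega=-1$, and the second eigenvector is real. The statement on transition tensors follows from Theorem 4.2(1).

For even $m$, take $n=2$ and $A_{12\cdots2}=A_{21\cdots1}=1$, with all other entries zero. This tensor is irreducible. Its eigenvalue $\lambda_0=1$ is real geometrically simple, because $d$ is odd. The iteration exchanges the two coordinates, so from $(1,2)$ the bounds remain $2^{-d}$ and $2^d$. ∎

Two questions remain open. We do not know the correct power of $n$ in Theorem 3.4. We also do not know whether another nonnegative matrix of the same kind can avoid the factors with $S\ne[n]$ in (2.3).
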